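\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varepsilon}

\begin{document}

\title[Dimension and non-degeneracy]{Dimension and the Non-degeneracy of Kendall's and Spearman's Correlation Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Rank correlation, asymptotic variance, non-degeneracy, Hausdorff dimension, mutual information, copula}

\begin{abstract}
Let $\mu$ be the joint distribution of two continuous random variables. Pinelis showed that the asymptotic variances $\si_\tau^2$ and $\si_\rho^2$ of Kendall's and Spearman's statistics are positive when the support of $\mu$ has positive area, and hence when $\mu$ has an absolutely continuous component. We prove that $\si_\tau^2>0$ unless $\mu$ is concentrated on a set of Hausdorff dimension at most $1$. This threshold is best possible. We also prove that $\si_\rho^2>0$ whenever the support of the copula has upper box dimension greater than $3/2$, whereas even box dimension $2$ does not suffice for $\tau$. Both variances are positive unless the conditional distributions are purely atomic. Quantitatively, $\si_\tau\ge c_\vp2^{-(1+\vp)I}$ and $\si_\rho\ge\frac15\,2^{-2I}$, where $I$ is the mutual information of the two variables; the coefficients $1$ and $2$ of $I$ cannot be lowered.
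\end{abstract}

\maketitle

\section{Introduction}

Consider random variables $X$ and $Y$ with continuous distribution functions $F_X$ and $F_Y$. Write $\mu$ for their joint distribution and $S$ for its support. The variables $U:=F_X(X)$ and $V:=F_Y(Y)$ are uniform on $[0,1]$, and they determine $X$ and $Y$, respectively, almost surely (a.s.). Let $C$, $\mu^\circ$ and $S^\circ$ be the distribution function (the copula), the distribution and the support of $(U,V)$. Logarithms and entropies are taken to base $2$. The mutual information $I=I(X;Y)=I(U;V)$ equals $\iint p\log p$ if $\mu^\circ$ has a density $p$, and is infinite otherwise.

By Hoeffding's theorem \cite{ho} (see also \cite[Proposition 4.2]{pww}), Kendall's $\tau$ and Spearman's $\rho$, centered and multiplied by the square root of the sample size, have normal limits with variances
\begin{equation}\label{eq:var}
\si_\tau^2=16\Var D(U,V),\qquad \si_\rho^2=144\Var R(U,V),
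\end{equation}
where
\[
D(u,v):=u+v-2C(u,v),\qquad R(u,v):=uv-f(u)-g(v),
\]
$f(u):=\E V\one\{U\le u\}$ and $g(v):=\E U\one\{V\le v\}$. Both $D$ and $R$ are $1$-Lipschitz in each variable. The usual tests and confidence intervals require these variances to be nonzero.

Pinelis \cite{pin} proved that both variances are positive if $S$ contains the four vertices and an interior point of a rectangle with sides parallel to the axes. He deduced positivity when $S$ has positive Lebesgue measure, and so when $\mu$ has a nonzero absolutely continuous component. Distributions with $\si_\tau=0$ were later studied by Borga, Das, Mukherjee and Winkler \cite{bdmw}, who call them conditionally constant with respect to inversions. They construct further families and remark that a full description looks difficult. We know of no earlier result bounding the dimension of a degenerate distribution.

Our main result is that $\si_\tau=0$ forces $\mu$ to be concentrated on a set of Hausdorff dimension at most $1$ (Theorem~\ref{th:dim}). It follows from a lower bound on $\si_\tau$ in terms of $I$ (Theorem~\ref{th:info}). It concerns the measure rather than the support, so it complements the five-point condition of \cite{pin}. Indeed, when $\si_\tau=0$ the support can still have upper box dimension $2$ (Proposition~\ref{prop:ex}). For $\rho$ the support itself is constrained: $\si_\rho=0$ forces the upper box dimension of $S^\circ$ to be at most $3/2$ (Theorem~\ref{th:rho}).

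Several tools are borrowed. We split entropy over scales in the spirit of the local entropy averages of Hochman and Shmerkin \cite{hs}. The conditionally independent copy in Lemma~\ref{lem:strip} is an entropy version of the Cauchy--Schwarz arguments used for sublevel sets, as in Carbery, Christ and Wright \cite{ccw}. Section~\ref{sec:rho} uses the classical passage from oscillatory integrals to sublevel sets, for which see \cite{ccw} as well.

\section{Kendall's $\tau$}

By \eqref{eq:var} and continuity, $\si_\tau=0$ exactly when $D$ is constant on $S^\circ$. We begin with a consequence that needs only differentiation. A conclusion of the same kind was obtained in \cite{ghkp} for pattern-avoiding measures.

\begin{proposition}\label{prop:atom}
If $\si_\tau=0$, then the conditional distribution of $Y$ given $X$, and that of $X$ given $Y$, are a.s.\ purely atomic.
\end{proposition}

\begin{proof}
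It suffices to treat the conditional distribution $K_u$ of $V$ given $U=u$. Let $T$ be the set of $(u,v)\in S^\circ$ for which there is a natural $m$ such that $|u'-u|\le m|v'-v|$ for all $(u',v')\in S^\circ$ within distance $1/m$ of $(u,v)$. Then $T$ is covered by countably many graphs $u=h(v)$ of Lipschitz functions $h\colon[0,1]\to\R$. By Banach's indicatrix theorem, each such $h$ takes almost every value only finitely often. So the section $T_u:=\{v\colon(u,v)\in T\}$ is countable for almost all $u$.

For almost all $u$, the function $C(\cdot,q)$ has derivative $K_u([0,q])$ at $u$ for every rational $q$. The difference quotients of $C(\cdot,q)$ are monotone in $q$. Hence, if $v\in(0,1)$ is not an atom of $K_u$, then
\begin{equation}\label{eq:quot}
\frac{D(u',v')-D(u,v')}{u'-u}\longrightarrow1-2K_u([0,v])
\quad\text{as }(u',v')\to(u,v),\ u'\ne u.
\end{equation}
If both points are in $S^\circ$, the numerator equals $D(u,v)-D(u,v')$, which is at most $|v'-v|$ in absolute value. Thus a point $(u,v)\in S^\circ$ with a nonzero limit in \eqref{eq:quot} belongs to $T$. The set $\{v\colon K_u([0,v])=\frac12\}$ is null for the continuous part of $K_u$. For almost all $u$, this part is therefore concentrated on the countable set $T_u$, and so it vanishes.
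\end{proof}

Atomic conditional distributions do not force dimension $1$, as an example below shows. To bound the dimension we use entropy.

Put $[z]_k:=\lfloor2^kz\rfloor$. A \emph{$k$-interval} is a half-open dyadic interval of length $2^{-k}$, and a \emph{$k$-square} is a product of two $k$-intervals. For a discrete random variable $\alpha$, let $\imath(\alpha|\zeta)$ be the value of $-\log\P(\alpha=a|\zeta)$ at $a=\alpha$. Its mean is the conditional entropy $H(\alpha|\zeta)$. A subscript $B$ on $H$ or $I$ refers to the probability $\P(\cdot|B)$. Constants in $O(\cdot)$ are absolute. Besides the chain rule, we use the following standard facts:
\begin{itemize}
\item[(a)] $\P(B)H_B(\alpha|\zeta)\le H(\alpha|\zeta)$ and $\P(B)I_B(\alpha;\beta|W)\le I(\alpha;\beta|W)+1$;
\item[(b)] $H(\Delta)\le\log(1+\E|\Delta|)+O(1)$ for integer-valued $\Delta$;
\item[(c)] $\E\,\imath(\alpha|\zeta)\one_B\le\P(B)H_B(\alpha|\zeta)+1$ if the event $B$ is determined by $(\alpha,\zeta)$.
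\end{itemize}
For (c), note that conditioning on $B$ lowers $\imath(\alpha|\zeta)$ by $\log(1/\P(B|\zeta))$, and that $t\log(1/t)\le1$.

The first lemma will be applied to rescaled vertical strips of the unit square.

\begin{lemma}\label{lem:strip}
Let $(\xi,\zeta)$ have uniform marginals on $[0,1]$ and distribution function $A$. Put $\varphi(s,t):=s-2A(s,t)$, and suppose that $\E|\varphi(\xi,\zeta)-h(\zeta)|\le\delta$ for some measurable $h$. Let $W$ be a finitely valued random variable with at most $N$ possible values given $\zeta$. For integers $1\le\ell\le L$ and $\eta\in(0,1)$, put
\[
\alpha:=[\xi]_L,\qquad\beta:=[\zeta]_L,\qquad B:=\{\imath([\xi]_\ell|\zeta)\ge\log(1/\eta)\}.
\]
Then
\begin{multline*}
\E\,\imath(\alpha|\zeta)\one_B\le I(\alpha;\beta|W)+H(W|\alpha)+\log(1+2^L\delta)\\
+\ell+\log(N/\eta)+4N\eta L+O(1).
\end{multline*}
\end{lemma}

\begin{proof}
We may assume $\P(B)>0$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $(\zeta,W,\one_B)$, and put $\alpha':=[\xi']_L$. We first show that, on $B$, the pair $(\alpha,\alpha')$ nearly determines $\beta$.

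Let $K_\zeta$ be the distribution of $\xi$ given $\zeta$. Call an $\ell$-interval $J$ \emph{heavy} if $\P(\xi\in J|\beta)\ge\eta2^{-\ell}$. The total $K_\zeta$-mass $r(\zeta)$ of the non-heavy intervals satisfies $\E r(\zeta)\le\eta$. Let $G$ be the event that some heavy interval lies strictly between the $\ell$-intervals containing $\xi$ and $\xi'$.

On $B$, the $\ell$-interval containing $\xi'$ has $K_\zeta$-mass at most $\eta$. On $B\setminus G$, this interval is either non-heavy, or the one containing $\xi$, or the nearest heavy interval on one side of the latter. So on $B\setminus G$ the point $\xi'$ lies in a set, determined by $(\xi,\zeta)$, of $K_\zeta$-mass at most $r(\zeta)+3\eta$. Given $\zeta$, $W=w$ and $B$, the distribution of $\xi'$ is at most $K_\zeta/\P(W=w,B|\zeta)$. Summing over the at most $N$ values of $w$ gives
\begin{equation}\label{eq:bad}
\P(B\setminus G)\le N\,\E(r(\zeta)+3\eta)\le4N\eta.
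\end{equation}

Put $a:=2^{-L}\min(\alpha,\alpha')$, $b:=2^{-L}\max(\alpha,\alpha')$, and
\[
\psi(t):=\varphi(b,t)-\varphi(a,t),\qquad\Delta:=[\psi(\zeta)]_L.
\]
The function $\varphi$ is $1$-Lipschitz in $s$, and $(\xi',\zeta)$ is distributed as $(\xi,\zeta)$. Hence $\E|\Delta|\le2^{L+1}\delta+3$. The function $\psi$ is nonincreasing and is determined by $(\alpha,\alpha')$. On $G$, the interval $[a,b]$ contains a heavy interval, so $\psi$ decreases by at least $2\eta2^{-\ell-L}$ across the $L$-interval containing $\zeta$. Consequently, given $(\alpha,\alpha',\Delta)$ and $G$, there are at most $2+2^\ell/(2\eta)$ possible values of $\beta$. By (a), (b) and \eqref{eq:bad},
\begin{equation}\label{eq:beta}
\P(B)H_B(\beta|\alpha,\alpha')\le\log(1+2^L\delta)+\ell+\log(1/\eta)+4N\eta L+O(1).
\end{equation}

Next, under $\P(\cdot|B)$ the variables $\alpha$ and $\alpha'$ are independent and identically distributed given $(\zeta,W)$. Therefore
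\begin{align*}
H_B(\alpha|\zeta)-\log N&\le H_B(\alpha|\zeta,W)=H_B(\alpha'|\alpha,\zeta,W)\le H_B(\alpha'|\alpha,\beta,W)\\
&=H_B(\alpha,\alpha',\beta|W)-H_B(\alpha,\beta|W)\\
&\le H_B(\beta|\alpha,\alpha')+2H_B(\alpha|W)-H_B(\alpha,\beta|W)\\
&=H_B(\beta|\alpha,\alpha')+I_B(\alpha;\beta|W)+H_B(\alpha|W)-H_B(\beta|W).
\end{align*}
Since $\beta$ is uniform on $2^L$ values, $H_B(\beta)\ge L-\log(1/\P(B))$. Also $H_B(\alpha)\le L$. Thus
\[
H_B(\alpha|W)-H_B(\beta|W)=H_B(\alpha,W)-H_B(\beta,W)\le H_B(W|\alpha)+\log(1/\P(B)).
\]
Combine the last two displays, multiply by $\P(B)$, and apply (a), (c) and \eqref{eq:beta}.
\end{proof}

To use Lemma~\ref{lem:strip}, we need a variable $W$ that is nearly determined by $\alpha$ and makes $\alpha$ and $\beta$ nearly independent. The next lemma will supply one in the strips of most widths.

Put $U_j:=[U]_j$. Let $Q_j$ be the conditional distribution function of $V$ given $U_j$, evaluated at $V$. That function is continuous, so $Q_j$ is uniform on $[0,1]$ and independent of $U_j$. Given $U_j$, each of $V$ and $Q_j$ is a.s.\ a nondecreasing function of the other. Define
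\[
e(j,k):=H(U_{j+1}\,|\,U_j,[Q_j]_k).
\]
These numbers lie in $[0,1]$ and are nonincreasing in $k$.

\begin{lemma}\label{lem:window}
For all integers $j\ge0$ and $1\le k\le L$, there is a random dyadic interval $W$, containing $Q_j$ and of length at least $2^{-3L}$, such that
\begin{multline*}
I(U_{j+L};[Q_j]_L\,|\,U_j,W)+H(W|U_{j+L})\\
\le\sum_{i=j}^{j+L-1}\big(e(i,k)-e(i,4L)\big)+k+O(\log2L).
\end{multline*}
\end{lemma}

\begin{proof}
Throughout, $j\le i<j+L$. We have $[Q_i]_k=g_i(Q_j)$ a.s., where $g_i$ is a nondecreasing step function, determined by $U_i$, with at most $2^k$ jumps. The set $Z$ of the jump points of all the $g_i$ is determined by $U_{j+L}$ and has at most $L2^k$ elements. Let $W$ be the largest dyadic subinterval of $[0,1)$ containing $Q_j$ that either is a $3L$-interval or has closure disjoint from $Z$.

Unless $W=[0,1)$, the closure of the parent of $W$ meets $Z$. Given $U_{j+L}$, this leaves $O(L^22^k)$ possibilities for $W$. Hence
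\begin{equation}\label{eq:w1}
H(W|U_{j+L})\le k+O(\log2L).
\end{equation}

The pair $(U_i,W)$ determines $[Q_i]_k$ unless the closure of $W$ contains a jump point of $g_i$. In that case $W$ is a $3L$-interval, and $Q_j$ is within $2^{-3L}$ of the jump point. The density of $Q_j$ given $U_i$ is at most $2^{i-j}$, so this event has probability at most $2^k\,2^{1-3L}\,2^{L-1}\le2^{-L}$. The event is determined by $(U_i,W)$, and so $H([Q_i]_k|U_i,W)\le k2^{-L}$. It follows that
\begin{equation}\label{eq:w2}
H(U_{j+L}|U_j,W)=\sum_iH(U_{i+1}|U_i,W)\le\sum_ie(i,k)+O(1).
\end{equation}

Given $U_i$, both $[Q_j]_{3L}$ and $[Q_i]_{4L}$ are nondecreasing functions of $V$. The second has $2^{4L}$ equally likely values, and all but at most $2^{3L}$ of them determine the first. Thus $H([Q_j]_{3L}|U_i,[Q_i]_{4L})\le3L2^{-L}$, which gives
\[
H(U_{i+1}|U_i,[Q_j]_{3L})\ge e(i,4L)-3L2^{-L}.
\]
Given $[Q_j]_{3L}$, the interval $W$ has at most $3L+1$ possible values. Therefore
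\begin{equation}\label{eq:w3}
\begin{aligned}
H(U_{j+L}|U_j,W,[Q_j]_L)&\ge H(U_{j+L}|U_j,[Q_j]_{3L})-\log(3L+1)\\
&\ge\sum_ie(i,4L)-O(\log2L).
\end{aligned}
\end{equation}
Subtract \eqref{eq:w3} from \eqref{eq:w2} and add \eqref{eq:w1}.
\end{proof}

\begin{theorem}\label{th:info}
For each $\vp>0$ there is a constant $c_\vp>0$, depending only on $\vp$, such that
\[
\si_\tau\ge c_\vp\,2^{-(1+\vp)I(X;Y)}.
\]
In particular, $\si_\tau\ge c_\vp M^{-1-\vp}$ if the copula has a density bounded by $M$.
\end{theorem}

\begin{proof}
Fix $\vp\in(0,\frac13)$. We shall find $b_\vp>0$, depending only on $\vp$, such that for every natural $n$
\begin{equation}\label{eq:goal}
\si_\tau\le2^{-n}\quad\Longrightarrow\quad H(U_n|V)\le3\vp n+b_\vp.
\end{equation}
Since $I\ge I(U_n;V)=n-H(U_n|V)$, this gives $\si_\tau>2^{-n}$ for every integer $n>(I+b_\vp)/(1-3\vp)$. The theorem then follows after renaming $\vp$.

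\emph{Choice of a block length.} Put $\gamma:=\vp^3/6$, $q:=\lceil1/\gamma\rceil$ and $L_0:=1$. Choose perfect squares $L_1,\dots,L_q$ with $4L_{p-1}\le\gamma L_p$ for $p=1,\dots,q$, where $L_1\ge\vp^{-2}$ is sufficiently large in terms of $\vp$. Put $b_\vp:=2L_q$. We may assume $n\ge b_\vp$. By telescoping,
\[
\sum_{p=1}^q\sum_{i=0}^{n-1}\big(e(i,4L_{p-1})-e(i,4L_p)\big)\le n.
\]
So for some $p$, with $L:=L_p$ and $k:=4L_{p-1}\le\gamma L$, the nonnegative numbers $d_i:=e(i,k)-e(i,4L)$ satisfy
\begin{equation}\label{eq:pigeon}
\sum_{i=0}^{n-1}d_i\le\gamma n.
\end{equation}
Put $\ell:=\sqrt L$ and $n':=L(\lfloor n/L\rfloor-1)$. Let $\mathcal J$ be the set of multiples of $\ell$ in $[0,n')$, so that $j+L\le n$ for $j\in\mathcal J$. Define
\[
\imath_j:=\imath(U_{j+\ell}|U_j,V),\qquad B_j:=\{\imath_j\ge\vp\ell\}.
\]

\emph{One scale.} Suppose $\si_\tau\le2^{-n}$. Take $j\in\mathcal J$ and condition on $U_j$. The variables $\xi:=2^jU-U_j$ and $\zeta:=Q_j$ are then uniform, and the function $\varphi$ of Lemma~\ref{lem:strip} satisfies
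\[
\varphi(\xi,\zeta)=2^j\big(D(U,V)-D(2^{-j}U_j,V)\big).
\]
Here $D(2^{-j}U_j,V)$ is a.s.\ a function of $\zeta$. Thus the lemma applies with
\[
\delta:=2^j\,\E\big(|D(U,V)-\E D(U,V)|\;\big|\;U_j\big).
\]
By \eqref{eq:var}, $\E\delta\le2^{j-n}\le2^{-L}$, and so $\E\log(1+2^L\delta)\le1$.

Use the interval $W$ from Lemma~\ref{lem:window}, with $N=3L+1$ and $\eta=2^{-\vp\ell}$. Then $B=B_j$ and $\imath(\alpha|\zeta)=\imath_j+\imath_{j+\ell}+\dots+\imath_{j+L-\ell}$. For fixed $\vp$,
\[
\ell+\log(N/\eta)+4N\eta L+O(\log2L)=o(L)\quad\text{as }L\to\infty,
\]
so this quantity is at most $\gamma L$ by the choice of $L_1$. Averaging over $U_j$, we obtain from the two lemmas
\begin{equation}\label{eq:scale}
\E\,\one_{B_j}(\imath_j+\imath_{j+\ell}+\dots+\imath_{j+L-\ell})\le\sum_{i=j}^{j+L-1}d_i+2\gamma L.
\end{equation}

\emph{Summation over scales.} Sum \eqref{eq:scale} over $j\in\mathcal J$. Each $d_i$ occurs at most $\ell$ times and $|\mathcal J|\le n/\ell$. By \eqref{eq:pigeon}, the total is at most $3\gamma\ell n$.

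Split $\mathcal J$ into $n'/L$ groups of $\ell$ consecutive elements. Let $N_s$ be the number of $j$ in the $s$th group for which $B_j$ occurs. Every pair $j\le j'$ of such indices contributes at least $\vp\ell$ to the sum inside the expectation. Hence
\[
\tfrac12\vp\ell\sum_s\E N_s^2\le3\gamma\ell n,\qquad\text{that is,}\qquad\sum_s\E N_s^2\le\vp^2n.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{j\in\mathcal J}\P(B_j)=\sum_s\E N_s\le\sqrt{(n/L)\,\vp^2n}=\vp n/\ell.
\]
Fact (c) gives $\E\imath_j\le\vp\ell+\ell\,\P(B_j)+1$. Therefore
\[
H(U_n|V)\le\sum_{j\in\mathcal J}\E\imath_j+(n-n')\le2\vp n+n/\ell+2L\le3\vp n+b_\vp,
\]
which proves \eqref{eq:goal}.
\end{proof}

The next lemma carries dimension bounds from the copula back to $\mu$. It needs no regularity of the marginals beyond continuity.

\begin{lemma}\label{lem:cover}
Let $d,K>0$. Suppose that for each $n$ there is a family of at most $K2^{dn}$ $n$-squares, and that the total $\mu^\circ$-mass of the $n$th family tends to $1$. Then $\mu$ is concentrated on a Borel set of Hausdorff dimension at most $d$.
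\end{lemma}

\begin{proof}
The preimages of the $n$-intervals under $F_X$ are disjoint intervals, each containing $X$ with probability $2^{-n}$. Call one of them long if its length exceeds $n2^{-n}$. At most $2a2^n/n+2$ long intervals meet a given interval $[-a,a]$. So the probability that $X$ lies in a long interval tends to $0$, and the same holds for $Y$.

We thus obtain Borel sets $E_n$ with $\mu(E_n)\to1$, where $E_n$ is a union of at most $K2^{dn}$ rectangles with sides at most $n2^{-n}$. The set $\limsup_nE_n$ has full measure. Its $s$-dimensional Hausdorff measure is zero for every $s>d$, because $\sum_n2^{dn}(n2^{-n})^s<\infty$.
\end{proof}

\begin{theorem}\label{th:dim}
If $\si_\tau=0$, then $\mu$ is concentrated on a Borel set of Hausdorff dimension at most $1$. In particular, $\si_\tau^2>0$ whenever $\mu$ has a nonzero component that vanishes on all Borel sets of dimension at most $1$.
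\end{theorem}

\begin{proof}
Let $H_n:=H([U]_n,[V]_n)$. Spread the $\mu^\circ$-mass of each $n$-square uniformly over that square. The resulting measure $\mu_n$ has uniform marginals and mutual information $2n-H_n$. Its function $D$ agrees with that of $\mu^\circ$ at the corners of the squares. On every square of positive mass it is therefore within $4\cdot2^{-n}$ of the constant value that the original $D$ takes on $S^\circ$. So the value of $\si_\tau$ for $\mu_n$ is at most $16\cdot2^{-n}$, and Theorem~\ref{th:info} gives
\[
16\cdot2^{-n}\ge c_\vp\,2^{-(1+\vp)(2n-H_n)}\quad\text{for all }\vp>0.
\]
Hence $H_n\le n+o(n)$.

Let $p_n$ be the mass of the $n$-square containing $(U,V)$. The variable $-\log p_n-n$ is nonnegative, since $U$ is uniform, and its mean is $H_n-n=o(n)$. Thus $\P(p_n\ge2^{-dn})\to1$ for each $d>1$. At most $2^{dn}$ squares have mass at least $2^{-dn}$, so Lemma~\ref{lem:cover} applies. Finally, intersect the sets obtained for $d=1+1/m$, $m=1,2,\dots$.
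\end{proof}

Both theorems are sharp. The uniform distribution on the diagonal of the unit square has $\si_\tau=0$ and vanishes on every set of dimension less than $1$. Next, let $(U,V)$ be uniform on the union of the $m$ squares of side $1/m$ along that diagonal. In the local coordinates $(s,t)\in[0,1]^2$ of any of these squares, $D=(s+t-2st)/m$ and $R=(st-s/2-t/2)/m^2$. Hence
\begin{equation}\label{eq:blocks}
I=\log m,\qquad\si_\tau=\tfrac23\,2^{-I},\qquad\si_\rho=2^{-2I}.
\end{equation}
So $1+\vp$ in Theorem~\ref{th:info} cannot be replaced by a number less than $1$. We do not know whether $\vp=0$ is allowed.

Theorem~\ref{th:dim} contains the criterion of \cite{pin} on absolutely continuous components, and it applies in cases where none of the conditions of \cite{pin} holds. For example, let $X$ be uniform on $[0,1]$ and $Y=\omega(X)$, where $\omega$ is a fixed typical Brownian path. Then $S$ is the graph of a function, so it has zero area and does not contain the vertices of any rectangle. But $\mu$ has finite $s$-energy for all $s<3/2$ (see \cite[Chapter~4]{mp}), so it vanishes on sets of dimension at most $1$. Thus $\si_\tau>0$.

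Theorem~\ref{th:dim} is not contained in Proposition~\ref{prop:atom} either. Obtain $V$ from $U$ by interchanging the binary digits in positions $j$ and $2j$, for every $j$ of the form $4^a(2b+1)$. Then $U$ and $V$ determine each other a.s. The numbers $j$ of this form have density $2/3$, so $([U]_n,[V]_n)$ involves $4n/3+o(n)$ independent digits. The distribution therefore vanishes on sets of dimension less than $4/3$, and again $\si_\tau>0$.

Finally, positive area of $S$ in the criterion of \cite{pin} cannot be relaxed to full upper box dimension. The construction substitutes degenerate blocks into a permutation, a device also used in \cite[Proposition 5.6]{bdmw}.

\begin{proposition}\label{prop:ex}
There is a distribution with uniform marginals and $\si_\tau=0$ whose support has upper box dimension $2$.
\end{proposition}

\begin{proof}
The value $D(u,v)$ is the \emph{discordant mass} at $(u,v)$, that is, the mass of the set of $(u',v')$ with $(u'-u)(v'-v)<0$. Call a distribution with uniform marginals \emph{$t$-regular} if $D=t$ on its support. Such a distribution exists for every $t=\sum_it_i2^{-i}\in[0,1]$, where $t_i\in\{0,1\}$: obtain $V$ from $U$ by flipping the digits in the positions with $t_i=1$. Indeed, two points are then discordant exactly when their abscissas first differ in such a position.

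Let $m$ be a positive multiple of $4$. Define an involution $\pi$ of $\{1,\dots,3m\}$ by the following table of values $\pi(i)$:
\[
\begin{array}{c|ccc}
&i\le m&m<i\le2m&2m<i\\\hline
i\text{ odd}&i+m&i-m&5m-i\\
i\text{ even}&m+2-i&i+m&i-m
\end{array}
\]
The number of inversions involving $i$ is $i+\pi(i)-2-2\#\{j<i\colon\pi(j)<\pi(i)\}$. For $i\le m$, the last cardinality is $i-1$ if $i$ is odd and $0$ if $i$ is even, so there are $m$ such inversions. The same holds for every $i$, because $\pi$ is an involution commuting with $i\mapsto3m+1-i$.

Spread unit mass uniformly on the increasing diagonal of each square $[i-1,i]\times[\pi(i)-1,\pi(i)]$. The resulting measure $\nu$ has Lebesgue marginals on $[0,3m]$ and discordant mass $m$ on its support. Write $\|u\|$ for the distance from $u$ to $2\Z$. For $m/2\le u\le m\le v\le3m/2$, counting even and odd $i$ separately gives
\[
\nu([0,u]\times[0,v])=\tfrac12(u-\|u\|)+\tfrac12(v-m+\|v\|).
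\]
So the discordant mass at such a point is $m+\|u\|-\|v\|$.

There are $r:=(m/4)^2$ pairs of even integers $(a,b)\in[m/2,m)\times[m,3m/2)$. For the $j$th pair choose a point $z_j=(a+\theta_j,b+\theta_j)$, with distinct $\theta_j\in(0,1)$. Let $n_j\le r-1$ be the number of chosen points discordant with $z_j$. Given $t\in[0,1]$ and a small $w>0$, move $z_j$ to the right by $(r-n_j-t)w$ and place an atom of mass $w$ there. Cut the segments of $\nu$ along the horizontal and vertical lines through the atoms. The horizontal lines cut only segments with $i\le m/2$, and the vertical lines only segments with $i>m/2$. We can therefore fix $w=w(m)\le1/r$, independently of $t$, so that the points keep their unit squares and their relative order, and every piece has mass at least $rw$.

The discordant mass at each atom is now $m+(r-t)w$. In the interior of each piece it is a constant in $[m,m+rw]$. Replace each piece, within its bounding square, by a scaled regular distribution of the same mass, choosing its parameter to raise this constant to $m+rw$. Then widen the two lines through each atom into strips of width $w$. In the square where they cross, replace the atom by a scaled copy of any $t$-regular distribution, which adds $tw$ to the discordant mass there. The blocks have non-overlapping projections on both axes, so these replacements do not affect one another.

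After division of lengths and masses by $3m+rw$, we have a $t(m)$-regular distribution, where $t(m):=(m+rw)/(3m+rw)$. It contains $r$ copies of the chosen $t$-regular distribution. They occupy squares of side $s(m):=w/(3m+rw)$, at mutual distances at least $1/(4m)$, and have total mass at most $1/4$. Neither $t(m)$ nor $s(m)$ depends on $t$.

Now iterate inside these squares, using $m=m_k$ and $t=t(m_{k+1})$ at stage $k$. Stopping at any stage, with a digit-flipping distribution in the last squares, gives a $t(m_1)$-regular distribution. These distributions converge in total variation, so the limit is $t(m_1)$-regular too. For every $k$, its support contains $(m_k/4)^2$ points at mutual distances at least $s(m_1)\cdots s(m_{k-1})/(4m_k)$. If $m_k$ grows fast enough, the upper box dimension of the support is $2$.
\end{proof}

\section{Spearman's $\rho$}\label{sec:rho}

Here $\si_\rho=0$ exactly when $R$ is constant on $S^\circ$. The mixed derivative of $R$ equals $1$ regardless of the copula, and this lets us control the whole support.

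\begin{lemma}\label{lem:gauss}
For all real $c$ and all $s>0$,
\[
\int_0^1\!\!\int_0^1\exp\Big(-\frac{(R(u,v)-c)^2}{2s^2}\Big)\,du\,dv\le5\sqrt s.
\]
\end{lemma}

\begin{proof}
For real $t\ne0$, Plancherel's theorem shows that the function $v\mapsto\int_0^1e^{ituv-itf(u)}\,du$ has norm $\sqrt{2\pi/|t|}$ in $L^2(\R)$. By the Cauchy--Schwarz inequality, $|\iint e^{it(R-c)}|\le\sqrt{2\pi/|t|}$. Take $t=Z/s$, with $Z$ standard normal, and average. The integral in the statement is then at most
\[
\sqrt{2\pi s}\;\E|Z|^{-1/2}=2^{1/4}\,\Gamma(\tfrac14)\sqrt s<5\sqrt s.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:rho}
One always has
\[
\si_\rho\ge\tfrac15\,2^{-2I(X;Y)}.
\]
Moreover, if $\si_\rho=0$, then:
\begin{itemize}
\item[(i)] $S^\circ$ meets at most $12\cdot2^{3n/2}$ closed $n$-squares of $[0,1]^2$ for each $n$, and so has upper box dimension at most $3/2$;
\item[(ii)] $\mu$ is concentrated on a Borel set of Hausdorff dimension at most $3/2$;
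\item[(iii)] the conditional distributions of $Y$ given $X$ and of $X$ given $Y$ are a.s.\ purely atomic.
\end{itemize}
\end{theorem}

\begin{proof}
Put $c:=\E R(U,V)$. Gibbs' inequality states that $I\ln2\ge\E\psi(U,V)-\ln\iint e^\psi$ for bounded measurable $\psi$. Apply it to $\psi=-(R-c)^2/(2s^2)$ with $s>\sqrt2\,\si_\rho/12$. By \eqref{eq:var} and Lemma~\ref{lem:gauss}, $I\ln2\ge-\frac14-\ln(5\sqrt s)$. Letting $s$ decrease to $\sqrt2\,\si_\rho/12$, we get
\[
\si_\rho\ge\frac{12}{25\sqrt{2e}}\,2^{-2I}\ge\frac15\,2^{-2I}.
\]

Suppose now that $\si_\rho=0$, and that $S^\circ$ meets $N$ closed $n$-squares. On each of them $|R-c|\le s:=2^{1-n}$. Lemma~\ref{lem:gauss} gives $N4^{-n}e^{-1/2}\le5\sqrt s$, and (i) follows because $5\sqrt{2e}<12$. Assertion (ii) follows from (i) and Lemma~\ref{lem:cover}.

For (iii), repeat the proof of Proposition~\ref{prop:atom} with $R$ in place of $D$. At every $u$ where the Lipschitz function $f$ is differentiable, the limit in \eqref{eq:quot} becomes $v-f'(u)$, which vanishes for only one $v$.
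\end{proof}

\begin{corollary}\label{cor:rho}
Suppose that each of $X$ and $Y$ takes its values in an open interval on which it has a positive continuous density. If $S$ has Hausdorff dimension greater than $3/2$, then $\si_\rho^2>0$.
\end{corollary}

\begin{proof}
The map $(x,y)\mapsto(F_X(x),F_Y(y))$ sends $S$ into $S^\circ$. It is locally bi-Lipschitz on the product of the two intervals, and the boundary of that product has dimension at most $1$. So $S^\circ$ has Hausdorff dimension greater than $3/2$, which is incompatible with Theorem~\ref{th:rho}(i).
\end{proof}

By \eqref{eq:blocks}, the first bound in Theorem~\ref{th:rho} is optimal up to the factor $5$, for arbitrarily large $I$. By Proposition~\ref{prop:ex}, assertion (i) has no counterpart for Kendall's $\tau$. We have not determined whether $3/2$ can be lowered in (i) or (ii).

\end{document}
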